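# Upper bounds of solutions to the polynomial complementarity problem without the $R_0$ condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The polynomial complementarity problem (PCP) asks for $\mathbf x\in\mathbb R^n_+$ with $F(\mathbf x)\ge\mathbf 0$ and $\mathbf x^\top F(\mathbf x)=0$, where $F(\mathbf x)=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q$. He, Wu, Luo and Zeng [J. Ind. Manag. Optim. 22 (2026) 2683–2696] bounded its solutions when $\mathcal A_1$ is an $R_0$-tensor. For $m\ge3$ and $n\ge2$, we give a bound with no assumption on the tensors. It only requires the solutions to stay uniformly bounded under small perturbations of $\mathbf q$, which holds for all $\mathbf q$ outside a proper algebraic set. If $\delta>0$ is the distance from $\mathbf q$ to the set where this property fails, then every solution satisfies
$$\|\mathbf x\|_\infty\le C\,(1+\|\mathbf q\|_\infty)^{D}\big/\min\{1,\delta\}^{D-1}.$$
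Here $D$ is explicit and has order $(m-1)^{n-1}$ for fixed $n$. The constant $C$ depends only on the tensors, and we bound it explicitly for integer data. This is the last of $m$ bounds, the first of which applies to $R_0$-tensors and never exceeds the bound of He et al. If the distance is measured to a suitable larger proper algebraic set, then $D$ can be replaced by $(m-1)^{n-1}$, and neither of the two resulting exponents can be lowered.

**Keywords:** upper bounds; tensor; polynomial complementarity problem; distance to ill-posedness; resultant

**Mathematics Subject Classification:** 90C33, 90C31, 14P10

## 1. Introduction

Let $\mathcal A$ be a real tensor of order $m$ and dimension $n$, and let $\mathbf q\in\mathbb R^n$. The tensor complementarity problem TCP$(\mathcal A,\mathbf q)$ consists of the conditions
$$\mathbf x\ge\mathbf 0,\qquad \mathcal A\mathbf x^{m-1}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top(\mathcal A\mathbf x^{m-1}+\mathbf q)=0.$$
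Adding terms of lower degree gives the polynomial complementarity problem PCP$(\Theta,\mathbf q)$ of Gowda [1]:
$$\mathbf x\ge\mathbf 0,\qquad F(\mathbf x):=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0. \tag{1.1}$$
Here $\Theta=(\mathcal A_1,\dots,\mathcal A_{m-1})$, the tensor $\mathcal A_h$ has order $m-h+1$, and
$$(\mathcal A_h\mathbf x^{m-h})_i=\sum_{i_2,\dots,i_{m-h+1}=1}^n a_{ii_2\dots i_{m-h+1}}x_{i_2}\cdots x_{i_{m-h+1}}.$$

Upper bounds for the solutions have been derived for several classes of structured tensors. Song and Qi [2] treated the TCP with a strictly semipositive tensor. For the PCP, Shang and Tang [3] treated commonly strictly semipositive tuples, and Li and Tang [4] used diagonal dominance. Xu, Ni and Zhang [5] obtained a bound when $\mathcal A_1$ is an $R_0$-tensor. He, Wu, Luo and Zeng [6, Theorem 4.1] sharpened it by separating the positive and negative entries of the lower-order tensors.

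The $R_0$ condition is equivalent to compactness of the solution set for *all* lower-order terms [7, Proposition 4.3]. For a given tuple it can be far from necessary. Pham and Nguyen [7, Proposition 4.1] characterized compactness for a single problem by a growth inequality, but with an unspecified exponent and without control of the dependence on $\mathbf q$. This leads to the question: *how large can the solutions of* PCP$(\Theta,\mathbf q)$ *be when $\mathcal A_1$ is not an $R_0$-tensor?*

We answer it using numbers $\delta_1,\dots,\delta_m$, where $\delta_k$ is the distance from the $k$th term of $F$ to ill-posedness. The condition $\delta_1>0$ is the $R_0$ condition. The conditions $\delta_k>0$ weaken as $k$ grows, and $\delta_m>0$ holds for every $\Theta$ and almost every $\mathbf q$. Each condition gives an upper bound.

Several of our tools come from other settings. Bounding solutions by a distance to ill-posedness is Renegar's approach to linear programming [8]. Our exponent $D$ comes from the count of critical points behind Kollár's effective Łojasiewicz inequality [9]. The use of a deformed resultant follows Canny [10] and Jeronimo, Perrucci and Tsigaridas [11]. The estimates in [9, 11] concern one fixed system or integer data, whereas we need estimates that are uniform in real parameters up to the ill-posed set. Section 4 adapts an argument used for complex polynomial maps by Płoski [12] and Jelonek [13].

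Section 2 introduces the numbers $\delta_k$. Section 3 proves the corresponding upper bounds. Section 4 lowers the exponents for $\mathbf q$ away from an algebraic set, and Section 5 studies their sharpness. Section 6 concludes the paper.

## 2. Preliminaries

Throughout, $m\ge3$, $n\ge2$, $d:=m-1$, $[n]:=\{1,\dots,n\}$ and $a_+:=\max\{a,0\}$. We write $\mathcal A_m:=\mathbf q$, so that $F(\mathbf x)=\sum_{h=1}^m\mathcal A_h\mathbf x^{m-h}$.

For vectors, $\|\cdot\|$ is the maximum norm. For a tensor $\mathcal B$ of order $s+1$, put $\|\mathcal B\|:=\max_i\sum_{i_2,\dots,i_{s+1}}|b_{ii_2\dots i_{s+1}}|$, so that $\|\mathcal B\mathbf x^s\|\le\|\mathcal B\|\|\mathbf x\|^s$. Distances refer to these norms, and the distance to the empty set is $\infty$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. A *proper algebraic set* is the real zero set of a nonzero polynomial. It has measure zero.

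Our exponents are built from $B(e,j):=\binom ej d^j(d-1)^{e-j}$. Put
$$\Delta:=d^{n-1},\qquad D:=\max_{0\le j\le n-1}B(n-1,j),\qquad K:=2nD,\qquad \Lambda:=(2d)^n .$$
Then $B(e,j)\le D$ for $0\le j\le e\le n-1$, and
$$\Delta\le D\le\binom{n-1}{\lfloor (n-1)/2\rfloor}\Delta,\qquad K\le\Lambda^2,\qquad \Lambda\ge16. \tag{2.1}$$
There are at most $\Lambda$ monomials of degree at most $d$ in $n$ variables.

**Definition 2.1.** A tensor $\mathcal A$ is an *$R_0$-tensor* if $\mathbf 0$ is the only solution of TCP$(\mathcal A,\mathbf 0)$.

To state the result that we improve, put
$$\beta(t):=\max_{i\in[n],\ \sigma=\pm1}\Big\{\sum_{h=2}^{m-1}t^{m-h}\sum_{i_2,\dots,i_{m-h+1}}(\sigma a_{ii_2\dots i_{m-h+1}})_+ +(\sigma q_i)_+\Big\},$$
$$\pi(\mathcal A_1):=\min_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|=1}\max\Big\{\max_i x_i(\mathcal A_1\mathbf x^{d})_i,\ \|(-\mathcal A_1\mathbf x^{d})_+\|\Big\}.$$

**Theorem 2.1.** [6, Theorem 4.1] *Let $\mathcal A_1$ be an $R_0$-tensor. Suppose that $\mathcal A_2,\dots,\mathcal A_{m-1}$ are not all zero, and let $\mathcal A_\iota$ be the first nonzero one. Then every solution $\mathbf x^*$ of* PCP$(\Theta,\mathbf q)$ *satisfies*
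$$\|\mathbf x^*\|\le\kappa_2(\Theta):=\max_{j\in\{\iota,m\}}\Big(\frac{\beta(1)}{\pi(\mathcal A_1)}\Big)^{1/(j-1)}.$$

For a map $F$ and $\mathbf x\ge\mathbf 0$, define the residual
$$r_F(\mathbf x):=\max\Big\{\max_{i:\,x_i>0}|F_i(\mathbf x)|,\ \max_{i:\,x_i=0}(-F_i(\mathbf x))_+\Big\},$$
where an empty maximum is zero. This is the least norm of a vector $\mathbf p$ such that $\mathbf x$ solves the complementarity problem for $F+\mathbf p$. For any two maps,
$$|r_F(\mathbf x)-r_G(\mathbf x)|\le\|F(\mathbf x)-G(\mathbf x)\|. \tag{2.2}$$

**Definition 2.2.** For $k\in[m]$, let
$$\delta_k:=\liminf_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|\to\infty}\frac{r_F(\mathbf x)}{\|\mathbf x\|^{m-k}}\in[0,\infty],\qquad \bar\delta_k:=\min\{1,\delta_k\}.$$

By (2.2), $\delta_k$ depends only on $\mathcal A_1,\dots,\mathcal A_k$. If $k<m$ and $\delta_k>0$, then $\delta_{k+1}=\infty$. For fixed $\mathcal A_1,\dots,\mathcal A_{k-1}$, let $\Sigma_k$ be the set of all $\mathcal A_k$ with $\delta_k=0$.

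**Lemma 2.1.** *Let $k\in[m]$.*

(i) *$\delta_k>0$ if and only if one bounded set contains the solutions of all problems obtained by sufficiently small perturbations of $\mathcal A_k,\dots,\mathcal A_m$.*

(ii) *$\delta_k=\operatorname{dist}(\mathcal A_k,\Sigma_k)$.*

(iii) *$\delta_1\ge\pi(\mathcal A_1)$, and $\delta_1>0$ if and only if $\mathcal A_1$ is an $R_0$-tensor.*

*Proof.* Put $s=m-k$. Suppose that the norms of the perturbations sum to at most $\varepsilon<\delta_k$. By (2.2), a solution of the perturbed problem with $\|\mathbf x\|\ge1$ satisfies $r_F(\mathbf x)\le\varepsilon\|\mathbf x\|^s$. Such points form a bounded set, which proves one direction of (i). Inequality (2.2) also gives $\delta_k\le\operatorname{dist}(\mathcal A_k,\Sigma_k)$.

Now let $\delta_k<\infty$, and let $\mathbf x^\nu$ be a sequence realizing the lower limit. Passing to a subsequence, assume that $x^\nu_l=\|\mathbf x^\nu\|$ for a fixed $l$. Choose $\mathbf p^\nu$ with $\|\mathbf p^\nu\|=r_F(\mathbf x^\nu)$ such that $\mathbf x^\nu$ solves the problem for $F+\mathbf p^\nu$. Define $\mathcal B^\nu$, with at most one nonzero entry in each row, by
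$$\mathcal B^\nu\mathbf x^s=(x_l/\|\mathbf x^\nu\|)^s\,\mathbf p^\nu .$$
Then $\|\mathcal B^\nu\|\to\delta_k$, and $\mathbf x^\nu$ solves the problem with $\mathcal A_k+\mathcal B^\nu$ in place of $\mathcal A_k$. When $\delta_k=0$, this completes (i). In general, a cluster point $\mathcal B$ of $(\mathcal B^\nu)$ has norm $\delta_k$, and $\mathcal A_k+\mathcal B\in\Sigma_k$ by (2.2). This completes (ii).

Let $F^\infty(\mathbf x)=\mathcal A_1\mathbf x^d$. Its residual is homogeneous and lower semicontinuous, so
$$\delta_1=\min_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|=1}r_{F^\infty}(\mathbf x). \tag{2.3}$$
This is positive exactly for $R_0$-tensors. For $\mathbf x\ge\mathbf 0$ with $\|\mathbf x\|=1$, both $x_iF_i^\infty(\mathbf x)$ and $(-F^\infty_i(\mathbf x))_+$ are at most $r_{F^\infty}(\mathbf x)$. Hence $\delta_1\ge\pi(\mathcal A_1)$. □

We also need two results from elimination theory.

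**Theorem 2.2.** [14, 15, 16] *Consider either $e+1$ forms of degree $d$ on $\mathbb P^e$ or, for $0\le j<e$, a system on $\mathbb P^e\times\mathbb P^j$ consisting of $j+1$ forms of bidegree $(d,0)$ and $e$ forms of bidegree $(d-1,1)$. There is an irreducible integer polynomial in their coefficients, the resultant, which vanishes exactly when the forms have a common complex zero. It is homogeneous in the coefficients of the $i$th form, of degree $M_i$ equal to the multihomogeneous Bézout number of the other forms. If the $i$th form has $N_i$ coefficients, then every coefficient of the resultant has absolute value at most $\prod_iN_i^{M_i}$.*

The last assertion is Sombra's estimate [16, Theorem 1.1].

**Theorem 2.3.** (Perron [17, Satz 57]) *Let $g_0,\dots,g_e$ be real polynomials in $e$ variables, of positive degrees $d_0,\dots,d_e$. There is a nonzero real polynomial $P$ with $P(g_0,\dots,g_e)\equiv0$, each of whose monomials $w_0^{\alpha_0}\cdots w_e^{\alpha_e}$ satisfies $\sum_id_i\alpha_i\le d_0\cdots d_e$.*

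## 3. Upper bounds of the solution set with $\delta_k>0$

We begin with the elementary case $k=1$, which is an analogue of Cauchy's bound for polynomial roots.

**Theorem 3.1.** *Let $\mathcal A_1$ be an $R_0$-tensor, and let $\tau$ be the largest $t\ge0$ with $\delta_1t^d\le\beta(t)$. Then every solution $\mathbf x^*$ of* PCP$(\Theta,\mathbf q)$ *satisfies $\|\mathbf x^*\|\le\tau$. Under the assumptions of Theorem 2.1, $\tau\le\kappa_2(\Theta)$.*

*Proof.* By (2.3) and (2.2),
$$\delta_1\|\mathbf x^*\|^d\le r_{F^\infty}(\mathbf x^*)\le\|F(\mathbf x^*)-F^\infty(\mathbf x^*)\|\le\beta(\|\mathbf x^*\|).$$
This proves the bound. By Lemma 2.1(iii),
$$\pi(\mathcal A_1)\tau^d\le\beta(\tau)\le\beta(1)\max\{1,\tau^{m-\iota}\},$$
which gives $\tau\le\kappa_2(\Theta)$. □

**Remark 3.1.** The bound $\tau$ is attained for every $R_0$-tensor and any prescribed norms $\gamma_h=\|\mathcal A_h\|$, $2\le h\le m$. By (2.3), some $\mathbf y$ with $\|\mathbf y\|=y_l=1$ solves TCP$(\mathcal A_1,\mathbf p)$ for a vector $\mathbf p$ of norm $\delta_1$. Take $\mathcal A_h\mathbf x^{m-h}=\gamma_hx_l^{m-h}\mathbf p/\delta_1$. Then $F(\tau\mathbf y)=\tau^d(\mathcal A_1\mathbf y^d+\mathbf p)$, so $\tau\mathbf y$ is a solution.

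**Example 3.1.** Let $m=3$ and $F_i(\mathbf x)=x_i^2-x_i-\lambda$ with $\lambda>0$. Then $\kappa_2(\Theta)=1+\lambda$, while $\tau=(1+\sqrt{1+4\lambda})/2$ is the norm of the solution. For $\lambda=90$, the two bounds are $91$ and $10$.

For $k\ge2$ we need two lemmas. The first eliminates the variables from a critical point system.

**Lemma 3.1.** *Let $0\le j\le e\le n-1$. Let $\mathbf c=(c_{i\alpha})$ be the coefficient vector of polynomials $g_i(\mathbf y)=\sum_{|\alpha|\le d}c_{i\alpha}\mathbf y^\alpha$, $0\le i\le j$, in $e$ variables. There is a nonzero homogeneous polynomial $R=R_{e,j}\in\mathbb Z[\mathbf c]$ with the following properties.*

(i) *$R(\mathbf c)=0$ whenever the $g_i$ have a common zero at which their gradients are linearly dependent.*

(ii) *$\deg R\le K$ and $\|R\|_1\le\Lambda^{2K}$.*

(iii) *If $c_{i\alpha}$ has weight $d-|\alpha|$, then every monomial of $R$ has weight $dB(e,j)$.*

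*Proof.* Homogenize $g_i$ to a form $G_i(y_0,\dots,y_e)$ of degree $d$. If $j=e$, let $R$ be the resultant of $G_0,\dots,G_e$. For $e=0$, this is the single coefficient. If $j<e$, let $R$ be the resultant of
$$G_0,\dots,G_j,\qquad \sum_{i=0}^j\lambda_i\frac{\partial G_i}{\partial y_l}\quad(l=1,\dots,e) \tag{3.1}$$
on $\mathbb P^e\times\mathbb P^j$. In both cases (i) holds.

A zero of (3.1) with $y_0\ne0$ gives a common zero of the $g_i$ with dependent gradients. A zero with $y_0=0$ gives a nonzero such point for their homogeneous parts of degree $d$. By Bertini's theorem, neither exists for general complex $\mathbf c$. Thus $R\not\equiv0$.

The resultant has degree $B=B(e,j)$ in each $G_i$. For $j<e$, its degree in each of the last $e$ forms is
$$B'=\binom{e-1}{j}d^{j+1}(d-1)^{e-1-j}.$$
Set $B'=0$ for $j=e$. In both cases $e(d-1)B'=(e-j)dB$, so
$$\deg R=(j+1)B+eB'\le2(e+1)B\le K.$$
Each form has at most $(2d)^{n-1}$ coefficients. Hence the resultant has at most $(2d)^{(n-1)K}$ monomials, and Theorem 2.2 bounds its coefficients by the same number. Every coefficient in (3.1) is some $c_{i\alpha}$ times a positive integer at most $d$. This proves (ii).

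The resultant is irreducible, and its zero set is invariant under invertible linear changes of $(y_0,\dots,y_e)$. Such a change therefore multiplies it by a fixed power $W$ of the determinant. Scalar matrices give
$$(e+1)W=(j+1)dB+e(d-1)B'=(e+1)dB.$$
Finally, replacing $c_{i\alpha}$ by $\rho^{d-|\alpha|}c_{i\alpha}$ has the same effect on all the forms as replacing $y_0$ by $\rho y_0$. It thus multiplies $R$ by $\rho^{dB}$, which proves (iii). □

The second lemma finds, in any small cube of parameters, a point at which finitely many polynomials all have controlled roots. For a nonzero $Q\in\mathbb R[t,\mathbf z]$, let $\ell_Q(\mathbf z)$ be its leading coefficient as a polynomial in $t$. Let $\operatorname{lc}(Q)$ be the lexicographically leading coefficient of $\ell_Q$, and put $\chi(Q):=\|Q\|_1/|\operatorname{lc}(Q)|\ge1$.

**Lemma 3.2.** *Let $\mathcal Q$ be a nonempty set of at most $S$ nonzero polynomials $Q(t,\mathbf z)$ of degree at most $N_1$ in $\mathbf z$. Let $N_2\ge1$, and assume that $\deg\ell_Q\le N_2$ whenever $Q$ depends on $t$. Let $U$ be a cube of side $\xi\le1$, parallel to the axes and contained in $\{\|\mathbf z\|\le\varrho\}$, where $\varrho\ge1$. Then there is $\mathbf z\in U$ such that, for every $Q\in\mathcal Q$,*
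$$Q(t,\mathbf z)=0\quad\Longrightarrow\quad |t|\le\chi(Q)\,\varrho^{N_1}(4SN_2/\xi)^{N_2}.$$

*Proof.* Let a polynomial $p$ have lexicographically leading term $\gamma\mathbf z^\alpha$, and let $\rho>0$. We claim that $|p|\ge|\gamma|\rho^{|\alpha|}$ on $U$ outside a set of relative measure at most $2|\alpha|\rho/\xi$.

View $p$ as a polynomial of degree $\alpha_1$ in $z_1$, with leading coefficient $p_1(z_2,\dots)$. Fix the other variables with $p_1\ne0$. If $z_1$ is at distance at least $\rho$ from the real parts of all the roots, then $|p|\ge|p_1|\rho^{\alpha_1}$. The excluded values of $z_1$ have measure at most $2\alpha_1\rho$. Induction on the number of variables and Fubini's theorem prove the claim.

Take $\rho=\xi/(4SN_2)$ and apply the claim to $\ell_Q$ for each $Q$ that depends on $t$. The exceptional sets cover at most half of $U$. The remaining $Q$ vanish only on null sets. So there is $\mathbf z\in U$ at which the latter polynomials are nonzero, while the former satisfy $|\ell_Q(\mathbf z)|\ge|\operatorname{lc}(Q)|\rho^{N_2}$. Every root of $\sum_{i\le L}a_it^i$ with $a_L\neq0$ has modulus at most $\sum_{i\le L}|a_i|/|a_L|$. The assertion follows. □

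We can now prove the main result.

**Theorem 3.2.** *Let $2\le k\le m$, and let $\mathcal A_1,\dots,\mathcal A_{k-1}$ be arbitrary real tensors. There is a constant $C_k$, depending only on these tensors, such that the following holds for all $\mathcal A_k,\dots,\mathcal A_m$ with $\delta_k>0$ and every solution $\mathbf x^*$ of* PCP$(\Theta,\mathbf q)$.

(i) *If $k<m$, then*
$$\|\mathbf x^*\|\le\max\left\{\max_{k<h\le m}\Big(\frac{6m\|\mathcal A_h\|}{\bar\delta_k}\Big)^{\frac1{h-k}},\ C_k\Big(\frac{1+\|\mathcal A_k\|}{\bar\delta_k}\Big)^{K}\right\}. \tag{3.2}$$

(ii) *If $k=m$, then*
$$\|\mathbf x^*\|\le C_m\,\frac{(1+\|\mathbf q\|)^{D}}{\min\{1,\operatorname{dist}(\mathbf q,\Sigma_m)\}^{D-1}}. \tag{3.3}$$

*If the polynomial map $\sum_{h<k}\mathcal A_h\mathbf x^{m-h}$ has integer coefficients of absolute value at most $H$, where $H\ge1$, then one may take $C_k=\big((2d)^{15n}H\big)^{K}$.*

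*Proof.* Put $s=m-k$ and $f(\mathbf x)=\sum_{h<k}\mathcal A_h\mathbf x^{m-h}$. We enclose $\mathbf x^*$ in a compact set whose defining parameters may be chosen freely in a small cube. The largest norm on that set is then controlled by Lemma 3.2.

*Step 1: A finite family of polynomials depending only on $f$.* Introduce parameters $\mathbf z=((z_{i\alpha}),\mathbf a,\mathbf b)$, where $i\in[n]$, $|\alpha|=s$ and $\mathbf a,\mathbf b\in\mathbb R^n$. For a given $l\in[n]$, put
$$G_i(\mathbf x)=f_i(\mathbf x)+\sum_{|\alpha|=s}z_{i\alpha}\mathbf x^\alpha,\qquad \phi_i=G_i+a_ix_l^s,\qquad \phi_{n+i}=b_ix_l^s-G_i .$$

A *pattern* consists of:

- an index $l\in[n]$;
- a substitution $\mathbf x=\mathbf x(t,\mathbf y)$ in which $x_l=t$ and each other coordinate is $0$, $t$ or a free variable of its own, the free variables being $\mathbf y=(y_1,\dots,y_e)$;
- a set $J\subseteq[2n]$ with $|J|=j+1$ and $0\le j\le e$.

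There are at most $n3^{n-1}4^n\le\Lambda^2$ patterns. For each pattern, let $\mathbf c(t,\mathbf z)$ be the coefficient vector, with respect to $\mathbf y$, of the polynomials $\phi_i(\mathbf x(t,\mathbf y))$, $i\in J$.

Given polynomials $\psi_1,\dots,\psi_{2n}$ of degree at most $d$ in $\mathbf x$, define $\mathbf c^0(t)$ in the same way. For each pattern, the linear map $(\psi_i)\mapsto\mathbf c^0(1)$ is surjective. Hence the product of $R_{e,j}(\mathbf c^0(1))$ over all patterns is a nonzero polynomial in the coefficients of the $\psi_i$, of degree at most $\Lambda^4$. We can therefore fix the $\psi_i$, with coefficients in $\{0,1,\dots,\Lambda^4\}$, so that this product is nonzero.

Since $R_{e,j}$ is homogeneous, $R_{e,j}(\mathbf c(t,\mathbf z)+\varepsilon\mathbf c^0(t))$ has leading coefficient $R_{e,j}(\mathbf c^0(t))\not\equiv0$ in $\varepsilon$. So we may write
$$R_{e,j}\big(\mathbf c(t,\mathbf z)+\varepsilon\mathbf c^0(t)\big)=\varepsilon^\nu\big(Q(t,\mathbf z)+\varepsilon\widetilde Q(\varepsilon,t,\mathbf z)\big) \tag{3.4}$$
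with polynomials $Q\not\equiv0$ and $\widetilde Q$. Let $\mathcal Q$ be the set of these $Q$, and define
$$C_k:=\Lambda^{7K}\max_{Q\in\mathcal Q}\chi(Q). \tag{3.5}$$

*Step 2: Degrees and heights.* The vector $\mathbf c(t,\mathbf z)$ is affine in $\mathbf z$. Thus Lemma 3.2 applies to $\mathcal Q$ with $N_1=N_2=K$.

If $k=m$, then $s=0$, and $\mathbf z$ occurs only in the constant coefficients $c_{i0}$. Give $t$ weight $1$, each component of $\mathbf z$ weight $d$, and $\varepsilon$ weight $0$. Then $c_{i\alpha}(t,\mathbf z)+\varepsilon c^0_{i\alpha}(t)$ has weighted degree at most $d-|\alpha|$. By Lemma 3.1(iii), every monomial $t^L\mathbf z^\mu$ of $Q$ satisfies $L+d|\mu|\le dD$. In this case we may take $N_1=D$ and $N_2=D-1$.

For integer data, each entry of $\mathbf c(t,\mathbf z)+\varepsilon\mathbf c^0(t)$ is an integer polynomial whose norm $\|\cdot\|_1$ is at most $\Lambda(H+1+\Lambda^4)+1\le\Lambda^6H$. Therefore $|\operatorname{lc}(Q)|\ge1$ and $\|Q\|_1\le(\Lambda^8H)^K$. This gives $C_k\le(\Lambda^{15}H)^K$.

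*Step 3: Choice of the parameters.* Let $\eta=\bar\delta_k/6$ and $\xi=\eta/\Lambda$. Write $(\mathcal A_k\mathbf x^s)_i=\sum_\alpha z^*_{i\alpha}\mathbf x^\alpha$, and let $U$ be the cube
$$z_{i\alpha}\in[z^*_{i\alpha},z^*_{i\alpha}+\xi],\qquad a_i,b_i\in[2\eta,2\eta+\xi].$$
Apply Lemma 3.2 with $S=\Lambda^2$ and $\varrho=1+\|\mathcal A_k\|$. Since $4SN_2/\xi\le\Lambda^7/\bar\delta_k$, we obtain $\mathbf z\in U$ such that every root of every $Q(\cdot,\mathbf z)$ satisfies
$$|t|\le C_k\,(1+\|\mathcal A_k\|)^{N_1}\,\bar\delta_k^{-N_2}. \tag{3.6}$$
Fix this $\mathbf z$.

*Step 4: A compact set containing $\mathbf x^*$.* Let $\theta$ be the first entry of the outer maximum in (3.2), with $\theta=0$ if $k=m$. We may assume that $\|\mathbf x^*\|>\theta$. For $\|\mathbf x\|>\theta$, the terms $\mathcal A_h\mathbf x^{m-h}$ with $h>k$ have total norm at most $\eta\|\mathbf x\|^s$. Hence
$$\|F(\mathbf x)-G(\mathbf x)\|\le2\eta\|\mathbf x\|^s\qquad(\|\mathbf x\|>\theta). \tag{3.7}$$

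Let $I$ be the support of $\mathbf x^*$, and choose $l$ with $x_l^*=\|\mathbf x^*\|$. Put $E=[n]\cup\{n+i:i\in I\}$ and
$$V=\{\mathbf x:\ 0\le x_i\le x_l\ (i\in I),\ \ x_i=0\ (i\notin I)\},\qquad X=\{\mathbf x\in V:\ \phi_i(\mathbf x)\ge0\ (i\in E)\}.$$
By (1.1) and (3.7), $\mathbf x^*\in X$. On $X$ we have $r_G(\mathbf x)\le3\eta\|\mathbf x\|^s$, and so $r_F(\mathbf x)\le5\eta\|\mathbf x\|^s$ when $\|\mathbf x\|>\theta$. Since $5\eta<\delta_k$, the closed set $X$ is bounded.

*Step 5: A root at least as large as $\|\mathbf x^*\|$.* Choose $T>\max_Xx_l$. For $\varepsilon>0$, let
$$X_\varepsilon=\{\mathbf x\in V:\ x_l\le T,\ \ \phi_i(\mathbf x)+\varepsilon\psi_i(\mathbf x)\ge0\ (i\in E)\}.$$
This set is compact. It contains $\mathbf x^*$, because the $\psi_i$ have nonnegative coefficients. The function $\min_{i\in E}\phi_i$ is negative on the compact set $V\cap\{x_l=T\}$, so $X_\varepsilon$ misses that set for small $\varepsilon$. Thus a maximizer $\mathbf x^\varepsilon$ of $x_l$ on $X_\varepsilon$ satisfies
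$$\|\mathbf x^*\|\le t_\varepsilon:=x_l^\varepsilon<T.$$

Write $\mathbf x^\varepsilon=\mathbf x(t_\varepsilon,\mathbf y^\varepsilon)$, taking as free variables the $e$ coordinates strictly between $0$ and $t_\varepsilon$. Consider the constraints $\phi_i+\varepsilon\psi_i\ge0$ that are active at $\mathbf x^\varepsilon$. Suppose that there were none, or that their gradients with respect to $\mathbf y$ were linearly independent. The implicit function theorem would then allow us to increase $t$ slightly within $X_\varepsilon$, contrary to maximality.

So these gradients have a minimal linearly dependent subfamily. Its index set $J$ satisfies $1\le|J|\le e+1$, and we obtain a pattern. By Lemma 3.1(i), the left side of (3.4) for this pattern vanishes at $t=t_\varepsilon$.

Let $\varepsilon\downarrow0$ along a sequence on which the pattern is constant and $t_\varepsilon$ converges to some $\bar t$. Dividing (3.4) by $\varepsilon^\nu$ and passing to the limit gives $Q(\bar t,\mathbf z)=0$. Since $\|\mathbf x^*\|\le\bar t$, inequality (3.6) proves (3.2). Together with Lemma 2.1(ii), it also proves (3.3). □

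**Remark 3.2.** By Lemma 2.1(i), the assumption $\delta_k>0$ is necessary for any upper bound that is locally bounded in $(\mathcal A_k,\dots,\mathcal A_m)$. In particular, (3.3) applies at every $\mathbf q$ near which a uniform bound exists. If the solution sets are uniformly bounded on bounded sets of $\mathbf q$, then $\Sigma_m=\emptyset$, and $\|\mathbf x^*\|\le C_m(1+\|\mathbf q\|)^D$ for all $\mathbf q$.

**Remark 3.3.** The usual recession argument gives a simple test for $\delta_2>0$. Suppose that $\mathcal A_1$ is copositive but not $R_0$, and let $Y$ be the set of solutions of TCP$(\mathcal A_1,\mathbf 0)$ of norm one. Then
$$\delta_2\ge\min_{\mathbf y\in Y}\frac{\mathbf y^\top\mathcal A_2\mathbf y^{m-2}}{y_1+\dots+y_n}.$$
Indeed, along a sequence realizing a finite $\delta_2$, every cluster point of $\mathbf x/\|\mathbf x\|$ lies in $Y$. Divide $\mathbf x^\top F(\mathbf x)\le r_F(\mathbf x)\sum_ix_i$ by $\|\mathbf x\|^{m-1}$, discard the nonnegative leading term, and pass to the limit.

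**Example 3.2.** Let $m=3$, $n=2$ and $F(\mathbf x)=(x_1+q_1,\ x_1x_2+q_2)^\top$. The leading tensor is not $R_0$, so Theorem 2.1 does not apply for any $\mathbf q$. Every solution has $x_1=(-q_1)_+$, and solving for $x_2$ gives
$$\Sigma_3=\{q_1=0,\ q_2\le0\}\cup\{q_1\ge0,\ q_2=0\}.$$
The bound (3.3) applies off these two rays, with $D=2$. For $\mathbf q<\mathbf 0$, we have $\delta_3=|q_1|$ and $x_2^*=|q_2|/\delta_3$. So the exponent $D-1=1$ is attained.

## 4. Improved upper bound for the solution set with generic $\mathbf q$

In this section we show that $\Sigma_m$ always lies in a proper algebraic set. Measuring the distance to a suitable such set lowers $D$ to $\Delta=(m-1)^{n-1}$.

**Theorem 4.1.** *For every real tensor tuple $\Theta$, there are a proper algebraic set $\Gamma\supseteq\Sigma_m$ and a constant $C$ such that, for all $\mathbf q\notin\Gamma$, every solution $\mathbf x^*$ of* PCP$(\Theta,\mathbf q)$ *satisfies*
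$$\|\mathbf x^*\|\le C\,\frac{(1+\|\mathbf q\|)^{\Delta}}{\min\{1,\operatorname{dist}(\mathbf q,\Gamma)\}^{\Delta-1}}. \tag{4.1}$$

*Proof.* Let $f=F-\mathbf q$. Fix $I\subseteq[n]$ and $l\in I$. Let $f_i^I$ be the restriction of $f_i$ to the subspace on which the coordinates outside $I$ vanish.

If $f_i^I\equiv0$ for some $i\in I$, put $Q_{I,l}(t,\mathbf q)=q_i$. Otherwise the $f_i^I$, $i\in I$, have degrees $d_i\in[d]$. Apply Theorem 2.3 to $x_l$ and the polynomials $-f_i^I$, $i\in I$. It gives a nonzero polynomial $Q_{I,l}(t,(q_i)_{i\in I})$ that vanishes identically upon substituting $t=x_l$ and $q_i=-f_i^I$. Its monomials $t^L\mathbf q^\alpha$ satisfy
$$L+\sum_{i\in I}d_i\alpha_i\le\prod_{i\in I}d_i .$$
Dividing by $\min_id_i$ shows that $|\alpha|\le\Delta$, and that $|\alpha|\le\Delta-1$ if $L\ge1$. In either case, a solution with support $I$ and $x_l^*=\|\mathbf x^*\|$ satisfies
$$Q_{I,l}(\|\mathbf x^*\|,\mathbf q)=0. \tag{4.2}$$

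Let $\mathcal L$ be the finite set of leading coefficients, with respect to $t$, of the $Q_{I,l}$. Choose a unit vector $\mathbf v$ at which the highest homogeneous part of each $\ell\in\mathcal L$ is nonzero. Define $\Gamma$ as the real zero set of the nonzero polynomial
$$\prod_{\ell\in\mathcal L}\ \prod_{i=0}^{\deg\ell}\partial_{\mathbf v}^{\,i}\ell .$$

Let $\mathbf q\notin\Gamma$ and $\gamma=\min\{1,\operatorname{dist}(\mathbf q,\Gamma)\}$. Take $\ell\in\mathcal L$ of degree $N\ge1$, and put $\varphi(u)=\ell(\mathbf q+u\mathbf v)$. None of $\varphi,\varphi',\dots,\varphi^{(N)}$ vanishes on $[-\gamma/2,\gamma/2]$, and $\varphi^{(N)}$ is a nonzero constant independent of $\mathbf q$.

Suppose that $|\varphi^{(i+1)}|\ge A$ on $[-\rho,\rho]$, where $\rho\le\gamma/2$. Since $\varphi^{(i)}$ is monotone and has no zero there, we get $|\varphi^{(i)}|\ge Ah$ on $[-\rho+h,\rho-h]$ for $0<h\le\rho$. Applying this $N$ times with $h=\gamma/(2N)$ gives
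$$|\ell(\mathbf q)|\ge c\,\gamma^{\deg\ell}, \tag{4.3}$$
where $c>0$ depends only on $\Theta$. After decreasing $c$, this also holds for the constant members of $\mathcal L$.

Now let $\mathbf x^*\ne\mathbf 0$ be a solution. By (4.3), the polynomial in (4.2) must depend on $t$. Its leading coefficient therefore has degree at most $\Delta-1$, and modulus at least $c\gamma^{\Delta-1}$. All its coefficients are $O((1+\|\mathbf q\|)^\Delta)$. The root bound used in Lemma 3.2 gives (4.1).

The right side of (4.1) is locally bounded off $\Gamma$. Hence $\Sigma_m\subseteq\Gamma$ by Lemma 2.1(i). □

**Remark 4.1.** It follows that (3.3) applies to every tuple and almost every $\mathbf q$. The bounds (3.3) and (4.1) complement each other. The first has the smallest possible exceptional set. The second has the smallest possible exponents, as we show next.

## 5. Sharpness of the exponents

The examples below adapt the chains of binomials familiar from the effective Nullstellensatz [18] and from [9, Example 1].

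**Theorem 5.1.** *Fix $m\ge3$, $n\ge2$ and $N_1,N_2\ge0$. Suppose that for every $\Theta$ there are a proper algebraic set $\Gamma$ and a constant $C$ such that*
$$\|\mathbf x^*\|\le C\,\frac{(1+\|\mathbf q\|)^{N_1}}{\min\{1,\operatorname{dist}(\mathbf q,\Gamma)\}^{N_2}}$$
*for all $\mathbf q\notin\Gamma$ and all solutions $\mathbf x^*$. Then $N_1\ge\Delta$ and $N_2\ge\Delta-1$.*

*Proof.* For each of the following tuples, write its exceptional set as $\Gamma=\{P=0\}$.

(a) Let
$$F_1=x_1+q_1,\qquad F_{i+1}=x_{i+1}-x_i^d+q_{i+1}\quad(1\le i<n).$$
Choose $\mathbf p>\mathbf 0$ at which the highest homogeneous part of $P$ is nonzero, and take $\mathbf q=-\lambda\mathbf p$. For large $\lambda$, $\operatorname{dist}(\mathbf q,\Gamma)\ge1$. The system $F=\mathbf 0$ has a positive solution with $x_1=\lambda p_1$ and $x_{i+1}\ge x_i^d$. Thus $x_n\ge(\lambda p_1)^\Delta$, and so $N_1\ge\Delta$.

(b) Let
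$$F_1=x_1+q_1,\qquad F_2=x_1^{d-1}x_2+q_2,\qquad F_{i+1}=x_1^{d-1}x_{i+1}-x_i^d+q_{i+1}\quad(2\le i<n).$$
Write $P=q_1^aP_1$, where $q_1$ does not divide $P_1$. Choose $p_2,\dots,p_n>0$ with $P_1(0,-p_2,\dots,-p_n)\ne0$. Near this point, $\Gamma$ is contained in $\{q_1=0\}$. Hence $\mathbf q=-(\varepsilon,p_2,\dots,p_n)^\top$ satisfies $\operatorname{dist}(\mathbf q,\Gamma)\ge\varepsilon$ for small $\varepsilon>0$.

The system $F=\mathbf 0$ has a positive solution with
$$x_1=\varepsilon,\qquad x_2/\varepsilon=p_2\varepsilon^{-d},\qquad x_{i+1}/\varepsilon\ge(x_i/\varepsilon)^d\quad(2\le i<n).$$
Thus $x_n\ge p_2^{d^{n-2}}\varepsilon^{1-\Delta}$, while $\mathbf q$ stays bounded. So $N_2\ge\Delta-1$. □

**Remark 5.1.** Since $\Sigma_m$ lies in a proper algebraic set, Theorem 5.1 also applies to (3.3). Both exponents in (3.3) are therefore exact whenever $D=\Delta$. This is the case for $n=2$ and every $m$, and for $(m,n)=(3,3)$.

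Theorem 3.1 grows at most linearly in $1/\delta_1$. The next result shows that every later condition $\delta_k>0$ requires an exponent of order $\Delta$.

**Theorem 5.2.** *Let $2\le k\le m$ and $s=m-k$. Put*
$$u=\lfloor d/(s+1)\rfloor,\qquad N=u(s+1)d^{n-2}-1>\tfrac12\Delta-1 .$$
*There is a family of problems, indexed by small $\varepsilon>0$, in which $\mathcal A_1,\dots,\mathcal A_{k-1}$ are fixed, $\mathcal A_k$ is bounded and $\mathcal A_h=0$ for $h>k$. Each problem has $\delta_k\ge\varepsilon/2$ and a solution with $\|\mathbf x^*\|\ge\varepsilon^{-N}/n$.*

*Proof.* Put $w=u(s+1)$, so that $d/2<w\le d$. Let $X_i=x_i$ for $i<n$ and $X_n=T:=x_1+\dots+x_n$. For $0<\varepsilon\le1$, define
$$F_1=X_1^{s+1}-\varepsilon T^s,\qquad F_2=T^{us}-X_1^{w-1}X_2,\qquad F_{i+1}=X_i^d-X_1^{d-1}X_{i+1}\quad(2\le i<n).$$
All terms have degree between $s$ and $d$, and only a term of degree $s$ depends on $\varepsilon$.

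Let $v=\varepsilon^{-u}$. The values
$$X_1=\varepsilon v^{sd^{n-2}},\qquad X_i=X_1v^{d^{i-2}}\quad(2\le i\le n)$$
solve $F=\mathbf 0$ and give $T=\varepsilon^{-N}$. For small $\varepsilon$, $x_n=T-\sum_{i<n}X_i$ is positive. We thus have a solution of norm at least $\varepsilon^{-N}/n$.

To prove $\delta_k\ge\varepsilon/2$, fix $\varepsilon$. Since $T\ge\|\mathbf x\|$, it suffices to show that the points $\mathbf x\ge\mathbf 0$ with $T\ge1$ and $r:=r_F(\mathbf x)\le\varepsilon T^s/2$ form a bounded set.

At such a point, $F_1\ge-r$ gives $X_1^{s+1}\ge\varepsilon T^s/2\ge r$. In particular, $x_1=X_1$ is bounded away from zero. Hence also $F_1\le r$, and so $X_1^{s+1}\le2T^s$. Put $v_i=X_i/X_1$. The remaining inequalities $F_i\ge-r$ give
$$v_2\le2(2/\varepsilon)^u,\qquad v_{i+1}\le v_i^d+X_1^{s+1-d}\quad(2\le i<n).$$
As $s+1\le d$, these show that $v_n$ is bounded. Finally, $T^{s+1}=v_n^{s+1}X_1^{s+1}\le2v_n^{s+1}T^s$, so $T$ is bounded. □

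**Remark 5.2.** By (2.1) and Theorems 5.1 and 5.2, the exponent of $1/\bar\delta_k$ in (3.2) and both exponents in (3.3) are optimal up to factors depending only on $n$. Apart from the cases in Remark 5.1, we do not determine these factors.

## 6. Conclusion

For $m\ge3$ and $n\ge2$, we replaced the $R_0$ condition in the upper bound of [6] by the successively weaker conditions $\delta_k>0$. Each is necessary for a bound that is stable under perturbation of $\mathcal A_k,\dots,\mathcal A_m$, and the last holds for every tensor tuple and almost every $\mathbf q$. Under the $R_0$ condition, our bound never exceeds that of [6].

For an arbitrary tuple and $\mathbf q$ outside a suitable proper algebraic set, the solutions are bounded with exponent $(m-1)^{n-1}$ in $\|\mathbf q\|$ and $(m-1)^{n-1}-1$ in the inverse distance to that set. Both exponents are best possible. The constants in Theorems 3.2 and 4.1 have not been optimized and can be very large.
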